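# Sharp Polynomial Rates for Interaction-Force Transport Particle Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the exponential convergence of the interaction-force transport (IFT) gradient flow of Gladin, Dvurechensky, Mielke and Zhu survives in their particle algorithm. The algorithm can place mass only where it has particles, and we show that its own transport step can pull the particles off the support of the target. For the Gaussian kernel and a class of radial problems in any dimension, we prove that the many-particle limit converges globally and that only two rates occur. After $\ell$ iterations, the squared maximum mean discrepancy (MMD) is either geometrically small or of order $1/\ell$, up to logarithmic factors. The slow rate occurs for all admissible step sizes and from initial densities arbitrarily close to the target, where switching transport off gives geometric decay. Without symmetry, we prove that reaching MMD $\varepsilon$ can take $\varepsilon^{-2+o(1)}$ iterations. Furthermore, for every smooth translation-invariant characteristic kernel, convergence in the Wasserstein distance can be slower than any power of $\ell$, whatever the number of particles.

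## 1 Introduction

Gradient flows of probability measures are a common source of algorithms for sampling, quadrature and generative modeling. Convergence is usually proved for the flow, and a particle method is then expected to inherit the rate up to a discretization error.

For example, consider minimizing $F(\mu)=\frac12\mathrm{MMD}^2(\mu,\pi)$ for a target $\pi$. The Wasserstein flow of $F$ [1] has no general convergence guarantee. Gladin et al. [6] added a reaction term and obtained the IFT flow
$$\dot\mu=\alpha\operatorname{div}\Big(\mu\nabla\frac{\delta F}{\delta\mu}\Big)-\beta(\mu-\pi).$$
Their Theorem 3.5 gives $F(\mu_t)\le e^{-2\beta t}F(\mu_0)$ for every initial measure. To implement the flow, they alternately move $n$ particles and update their weights. The natural next step would be a guarantee for the iterates $\mu_n^\ell$ of the form
$$\mathbb E\,F(\mu_n^\ell)\le r_\ell+\varepsilon_n,\qquad \varepsilon_n\to0,\tag{1}$$
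with $r_\ell$ geometric. We show that this is impossible, and we identify the rate that takes its place. Our main contributions are:

1. For every smooth translation-invariant characteristic kernel, we exhibit warm starts from which the algorithm converges more slowly than any power of $\ell$ in the Wasserstein distance $W_1$. The bound is uniform in the number of particles (Theorem 3.3).
2. For the Gaussian kernel and targets on balls or polytopes, we prove an $\varepsilon^{-2+o(1)}$ lower bound on the number of iterations needed to reach MMD $\varepsilon$ (Theorem 3.4). Reweighting alone needs $O(\log(1/\varepsilon))$ iterations on the same instances.
3. For radial problems, we prove a global upper bound and a matching lower bound (Theorem 3.6). Every trajectory of the many-particle limit either converges geometrically or satisfies
$$\frac{c}{\ell(\log\ell)^{q}}\le F(\mu^\ell)\le\frac C\ell .$$
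The second case occurs with the kernel and step sizes of the experiments in [6] (§4).

**Notation.** $\mathcal P(X)$ is the set of probability measures on $X$. We write $B(y,r)$ for a closed ball, $B_r=B(0,r)$, and $d_H$ for the Hausdorff distance. The kernel $k$ has reproducing kernel Hilbert space $\mathcal H$. For a signed measure $\sigma$, put $K\sigma=\int k(x,\cdot)\,d\sigma(x)$ and $\|\sigma\|=\|K\sigma\|_{\mathcal H}$, so that $\mathrm{MMD}(\mu,\pi)=\|\mu-\pi\|$. Positive constants $c,C$ may change from line to line and never depend on $\ell$.

## 2 Background

### 2.1 IFT particle descent

We assume the following throughout.

- The kernel $k(x,y)=\psi(x-y)$ on $\mathbb R^d$ is smooth and characteristic, with $\psi(0)=1$. Put $G^2=\|\nabla^2\psi(0)\|_{\rm op}$. The *Gaussian kernel* is $\psi(x)=e^{-|x|^2/2}$, for which $G=1$. Other bandwidths follow by scaling.
- The target $\pi$ is supported on a convex body $D$, on which its density $p$ lies between two positive constants.
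- The step sizes satisfy $0<\tau\le1/(2G^2)$ and $0<\eta\le\infty$. Put $\lambda=\eta/(1+\eta)\in(0,1]$.

A state of the algorithm is a compact set $X_\ell$, which we call the *cloud*, together with a measure $\mu^\ell\in\mathcal P(X_\ell)$. With $f_\ell=K(\mu^\ell-\pi)$ and $T_\ell=\mathrm{id}-\tau\nabla f_\ell$, one iteration is
$$
\begin{aligned}
&X_{\ell+1}=T_\ell(X_\ell),\qquad \mu^{\ell+\frac12}=(T_\ell)_\#\mu^\ell, &&\text{(Wasserstein step)}\\
&\mu^{\ell+1}=\operatorname*{argmin}_{\mu\in\mathcal P(X_{\ell+1})}F(\mu)+\tfrac1{2\eta}\|\mu-\mu^{\ell+\frac12}\|^2. &&\text{(MMD step)}
\end{aligned}\tag{2}
$$
For finite $X_0$, this is the algorithm described in [6, §3.3]. Particles of weight zero keep moving and may regain mass. The choice $\eta=\infty$ reoptimizes the weights fully at every step.

### 2.2 Known rates for MMD minimization

For the pure Wasserstein flow, Chizat et al. [5] proved local polynomial rates for Sobolev kernels. Lin and Rigollet [7] proved the rate $o(1/t)$ for uniform targets on closed manifolds. They also constructed solutions with energy of order $t^{-1-\gamma}$, using a Sobolev kernel that depends on $\gamma$. Their lower bounds for smooth kernels concern the linearized flow.

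For pure reweighting, Chizat [3] proved tight polynomial rates for Bregman gradient methods. For position and weight updates in the Wasserstein–Fisher–Rao geometry, he proved global convergence on sparse problems when transport is slow enough [4].

Belhadji et al. [2] reported that IFT particle descent degrades under poor initialization. Logarajah et al. [8] analyzed the local minima of the weighted Gaussian MMD on the line by counting zeros. We adapt that technique to locate the sign changes of the first variation. We know of no earlier lower bound on the convergence rate of (2).

## 3 Convergence rates of IFT particle descent

All proofs are in the appendix. We write
$$e_\ell=\|\mu^\ell-\pi\|,\qquad F_\ell=\tfrac12e_\ell^2,\qquad \delta(X)=\min_{\mu\in\mathcal P(X)}\|\mu-\pi\|,\qquad\delta_\ell=\delta(X_\ell).$$

### 3.1 The many-particle limit

We first show that (2) with an infinite cloud is the limit of the finite algorithm.

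**Proposition 3.1** (Many-particle limit). *Run (2) from states $(X_0^n,\mu_n^0)$ with arbitrary target probability measures $\pi_n$. Suppose that $d_H(X^n_0,X_0)$, $\|\mu_n^0-\mu^0\|$ and $\|\pi_n-\pi\|$ tend to zero. Then $\|\mu_n^\ell-\mu^\ell\|\to0$ for every $\ell$.*

The hypotheses hold almost surely for $n$ independent particles from $\mu^0$ and $n$ independent samples from $\pi$, with $X_0=\operatorname{supp}\mu^0$. The limit therefore keeps a constraint on the support, which the IFT flow does not have. A wide enough initial cloud makes this constraint inactive.

**Proposition 3.2** (Geometric decay with a margin). *If $X_0\supset D+B_{\tau Ge_0/\lambda}$, then $e_\ell\le(1-\lambda)^\ell e_0$ for all $\ell$.*

Without transport, no margin is needed. If $\tau=0$ and $X_0\supset D$, then $\mu^\ell-\pi=(1-\lambda)^\ell(\mu^0-\pi)$.

### 3.2 Lower bounds from warm starts

Let $\varphi$ be bounded with $\int\varphi\,d\pi=0$. The *warm start* of size $\zeta>0$ in direction $\varphi$ is
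$$X_0=D,\qquad \mu^0=(1+\zeta\varphi)\pi .$$
Define operators on $\mathcal H$ by
$$\langle\mathcal A_\mu f,g\rangle_{\mathcal H}=\int\nabla f\cdot\nabla g\,d\mu,\qquad\mathcal B=\lambda I+(1-\lambda)\tau\mathcal A_\pi,$$
and put $g_\varphi=\mathcal B^{-1}K(\varphi\pi)$. To first order in $\zeta$, the early iterations displace the cloud by $-\zeta\tau\nabla g_\varphi$. We call $\varphi$ *uncovering* if $\mathbf n\cdot\nabla g_\varphi(x_0)>0$ for some $x_0\in\partial D$ and some outer unit normal $\mathbf n$ at $x_0$.

**Smooth kernels.** An uncovering direction opens a gap between the cloud and the boundary of $D$. Reweighting then compensates for the gap so accurately that almost no force is left to close it.

**Theorem 3.3** (Subpolynomial convergence in $W_1$).

*(a) For every $\varphi$ outside a closed hyperplane, $\varphi$ or $-\varphi$ is uncovering.*

*(b) Let $\varphi$ be uncovering. There are $c_0>0$ and $N\ge1$ such that the following holds for all small $\zeta>0$ and all $\gamma>0$. There is $c>0$ such that every initial state with*
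$$d_H(X_0,D)\le c_0\zeta,\qquad\|\mu^0-(1+\zeta\varphi)\pi\|\le\zeta^2$$
*satisfies*
$$W_1(\mu^\ell,\pi)\ge c\,\ell^{-\gamma}\qquad\text{and}\qquad\sum_{j\ge\ell}e_j\ge c\,\ell^{-\gamma}\qquad\text{for all }\ell\ge N .$$

The theorem covers finite and infinite clouds with the same constant. It also shows that a margin of order $e_0$, as in Proposition 3.2, is necessary.

**Gaussian kernel.** Theorem 3.3 excludes $F_\ell=O(\ell^{-2-\gamma})$. For the Gaussian kernel, the slowdown is stronger.

**Theorem 3.4** (Iteration lower bound). *Let $k$ be Gaussian. Suppose $\partial D$ lies in the zero set of a nonzero polynomial, as it does for balls and polytopes. Let $\varphi$ be uncovering and $\gamma>0$. For all small $\zeta$ there is $\varepsilon>0$, with $\varepsilon\to0$ as $\zeta\to0$, such that the warm start satisfies*
$$\mathrm{MMD}(\mu^\ell,\pi)>\varepsilon\qquad\text{for all }\ell\le\varepsilon^{-2+\gamma}.$$

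By Proposition 3.1, the same conclusion holds almost surely for all sufficiently large numbers of particles.

### 3.3 The exact rate for radial problems

In this subsection, $k$ is Gaussian, $D=B_\rho$, and $p$ is a non-increasing function of $|x|$. The uniform distribution is an example. We write radial functions in the variable $s=|x|^2/2$ and put $S=\rho^2/2$.

For $0<z<S$, let $\mu_z$ be the best approximation of $\pi$ on the ball $\{s\le z\}$, and let $\delta(z)$ be its error. Let $w_z$ be the mass of $\mu_z$ on the sphere $\{s=z\}$. Let $v_z=-\partial_sK(\mu_z-\pi)|_{s=z}$, which measures the outward force on that sphere. The Cauchy–Schwarz inequality bounds this force by $C\delta(z)$. Our key estimate shows that its true order is $\delta(z)^2$, up to logarithms.

**Proposition 3.5** (Two-sided Łojasiewicz-type inequality). *For $0<z<S$, both $w_z$ and $v_z$ are positive. There are $z_*<S$ and $q_0=q_0(d)$ such that, for $z_*\le z<S$,*
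$$\frac{\delta(z)^2}{2(S-z)}\le w_zv_z\le v_z\le\delta(z)^2\Big(\log\frac1{\delta(z)}\Big)^{q_0}.\tag{3}$$

**Theorem 3.6** (Global convergence and dichotomy of rates). *Let $X_0=B_{R_0}$ with $R_0>0$, and let $\mu^0\in\mathcal P(X_0)$ be radial. Then exactly one of the following holds.*

*(i) $F_\ell=O((1-\lambda)^{2\ell})$.*

*(ii) For all large $\ell$, with $q=2q_0+3$,*
$$\frac c{\ell(\log\ell)^q}\le F_\ell\le\frac C\ell .$$

**Corollary 3.7** (No geometric guarantee). *There is a radial $\varphi$ whose warm starts fall in case (ii) for all small $\zeta$. For such a start, any bound of the form (1) has $r_\ell\ge c/(\ell(\log\ell)^q)$ for all large $\ell$.*

## 4 Explicit Example

We take the parameters of the planar Gaussian experiment in [6]: bandwidth $10$, read as $k=e^{-|x-y|^2/200}$, with $\tau=50$ and $\eta=0.1$. The target is uniform on the disc of radius $2$, so it has identity covariance. The initial density is proportional to $1+\zeta(|x|^2/2-1)$ on the same disc.

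After rescaling, $\tau=1/2$, $\rho=1/5$, $\varphi=2|x|^2/\rho^2-1$ and $\mathcal B=\lambda(I+5\mathcal A_\pi)$. We check that $\varphi$ is uncovering.

The second and fourth directional derivatives of $y\mapsto k(y,\cdot)$ have norms $\sqrt3$ and $\sqrt{105}$, and $\|\Delta\psi\|_{\mathcal H}=\sqrt8$. Expand to fourth order at $y=0$. The odd terms vanish and $\int\varphi|y|^2d\pi=\rho^2/6$, so
$$\|24\rho^{-2}K(\varphi\pi)-\Delta\psi\|_{\mathcal H}\le\sqrt{105}\,\rho^2/3<0.14 .$$
A radial $f$ satisfies $|\nabla f(x)|\le\sqrt3\,|x|\,\|f\|_{\mathcal H}$. Hence $5\mathcal A_\pi$ has norm at most $0.3$ on radial functions, and
$$\|24\lambda\rho^{-2}g_\varphi-\Delta\psi\|_{\mathcal H}\le0.14+0.3(\sqrt8+0.14)<1.1 .$$
On $\partial D$, the normal derivative of $\Delta\psi$ is $\rho(4-\rho^2)e^{-\rho^2/2}>3.8\rho$. That of the error is at most $1.1\sqrt3\,\rho<2\rho$. Thus $\varphi$ is uncovering.

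By Theorems 3.3 and 3.6, $F_\ell=\ell^{-1+o(1)}$ for all small $\zeta>0$. With $\tau=0$, the same start gives $F_\ell=1.1^{-2\ell}F_0$.

## 5 Discussion

Our results are consistent with the theorems of [6], which concern the flow. They show that the exponential rate depends on creating mass where there may be no particles. Reweighting existing particles does not reproduce this, even in the many-particle limit. A geometric guarantee needs an extra ingredient, such as an initial margin or the resampling of locations that [6] leaves for future work.

Several questions remain. We have not determined the logarithmic factor in Theorem 3.6, and its upper bound uses radial symmetry. We treat compactly supported data and the exact MMD step, whereas the experiments in [6] approximate that step by one projected gradient step.

## A Appendix: proofs

### A.1 Basic estimates

For $f\in\mathcal H$ we have $\|\nabla f\|_\infty\le G\|f\|_{\mathcal H}$ and $\|\nabla^Mf\|_\infty\le C_M\|f\|_{\mathcal H}$. Also $\|\nabla^2\psi\|_{\rm op}\le G^2$ everywhere. For $f=K(\mu-\pi)$ and any measurable map $T$, expanding the square gives
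$$F(T_\#\mu)\le F(\mu)+\int(f\circ T-f)\,d\mu+\frac{G^2}2\int|T-\mathrm{id}|^2d\mu.\tag{4}$$

For compact $X$, the map $K$ is a continuous injection on the weakly compact set $\mathcal P(X)$. So the MMD metrizes weak convergence there, and the metric projection $\Pi_X$ onto $\mathcal P(X)$ is well defined. Put
$$\mu_X=\Pi_X\pi,\qquad f_X=K(\mu_X-\pi),\qquad\kappa_X=\int f_X\,d\mu_X,\qquad u_X=f_X-\kappa_X .$$
Then $|\kappa_X|\le\delta(X)$, and first-order optimality gives
$$u_X\ge0\text{ on }X,\qquad u_X=0\text{ on }\operatorname{supp}\mu_X,\qquad\int u_X\,d\pi=-\delta(X)^2.\tag{5}$$
Finally, put $a_\ell=\|\mu^\ell-\mu_{X_\ell}\|\le2e_\ell$ and $I_\ell=\int|\nabla f_\ell|^2d\mu^\ell$.

**Lemma A.1.**

*(a) $F_\ell-F_{\ell+1}\ge\frac\tau4I_\ell+\lambda a_{\ell+1}^2$. In particular, $e_\ell$ is non-increasing and $\sum_{\ell=N}^{N+L-1}a_\ell\le Ce_N\sqrt L$ for all $N,L$.*

*(b) $\|\mu^{\ell+1}-(1-\lambda)\mu^{\ell+\frac12}-\lambda\pi\|\le\lambda\delta_{\ell+1}$, and $e_{\ell+1}\le(1-\lambda)e_\ell+\lambda\delta_{\ell+1}$.*

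*(c) If $\delta_{\ell+1}\le e_{\ell+1}/2$, then $e_{\ell+1}\le(1-\lambda/2)e_\ell$.*

*Proof.* Write $X=X_{\ell+1}$, $\nu=\mu^{\ell+\frac12}$ and $\mu=\mu^{\ell+1}$. Since $\|\nabla^2f_\ell\|_{\rm op}\le2G^2$, (4) gives, as in [1],
$$F(\nu)\le F_\ell-\tau(1-\tfrac32\tau G^2)I_\ell\le F_\ell-\tfrac\tau4I_\ell .$$
If $\eta=\infty$, then $a_{\ell+1}=0$ and $F(\mu)\le F(\nu)$. Otherwise,
$$\langle\mu-\pi+(\mu-\nu)/\eta,\ \mu'-\mu\rangle\ge0\qquad\text{for all }\mu'\in\mathcal P(X).$$
Taking $\mu'=\nu$ gives $F(\nu)-F(\mu)\ge\|\mu-\nu\|^2/\eta$. Taking $\mu'=\mu_X$ and using $\langle\mu_X-\pi,\mu-\mu_X\rangle\ge0$ gives $\|\mu-\nu\|\ge\eta a_{\ell+1}$. Since $\eta\ge\lambda$, this proves the first inequality in (a). Summation and Cauchy–Schwarz give the second.

Completing the square shows that $\mu=\Pi_X((1-\lambda)\nu+\lambda\pi)$. The competitor $(1-\lambda)\nu+\lambda\mu_X$ gives (b). Part (c) follows from (b) and $1-\lambda\le(1-\lambda/2)^2$. ∎

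Define the *gap* $b(X)=\max_{y\in D}\operatorname{dist}(y,X)$ and $b_\ell=b(X_\ell)$. Then
$$|b_{\ell+1}-b_\ell|\le\tau Ge_\ell.\tag{6}$$
The next lemma uses a standard construction of positive quadrature rules on scattered points; compare [9].

**Lemma A.2.** *For every integer $M\ge1$ and every compact $X$, $\delta(X)\le C_Mb(X)^M$.*

*Proof.* Since $\delta\le2$, we may assume that $b=b(X)$ is positive and small. Let $r=Ab\le1$, where $A\ge1$ is a large constant. Partition $D$ into the Voronoi cells of a maximal $r$-separated subset. A cell $V$ with center $y$ lies in $B(y,r)$. By convexity of $D$, it contains a ball of radius $cr$.

Let $\pi_V$ be $\pi$ conditioned on $V$, and let $|\cdot|_V$ be the norm of $L^2(\pi_V)$. By scaling and equivalence of norms, polynomials $P$ of degree less than $M$ satisfy
$$\max_{B(y,2r)}(|P|+r|\nabla P|)\le C|P|_V .$$
Choose a measurable $\iota:D\to X$ with $|\iota(x)-x|\le b$. Then $|P\circ\iota-P|\le(C/A)|P|_V$ on $V$, so $|P\circ\iota|_V^2\ge\frac12|P|_V^2$ for large $A$. Hence there is a polynomial $Q$ of degree less than $M$, with $|Q|_V\le2C/A$, such that
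$$\int(P\circ\iota)(1+Q\circ\iota)\,d\pi_V=\int P\,d\pi_V\qquad\text{for all such }P .$$
For large $A$ we have $|Q\circ\iota|\le1$ on $V$. Thus $\iota_\#((1+Q\circ\iota)\pi_V)$ is a probability measure on $X\cap B(y,2r)$ with the same moments as $\pi_V$ below degree $M$. By Taylor's theorem, it is within $C_Mr^M$ of $\pi_V$ in MMD. Averaging over the cells finishes the proof. ∎

**Proof of Proposition 3.1.** Suppose the clouds and measures converge at step $\ell$. Then the transport maps converge uniformly, so the next clouds and the transported measures converge. The convex sets $K\mathcal P(X^n_{\ell+1})$ therefore converge in Hausdorff distance in $\mathcal H$. The projection onto a closed convex set is jointly continuous in the point and the set. This completes the induction. ∎

**Proof of Proposition 3.2.** If $T$ is continuous, Brouwer's theorem applied to $x\mapsto y+x-T(x)$ shows that
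$$|T-\mathrm{id}|\le r\text{ on }B(y,r)\quad\Longrightarrow\quad y\in T(B(y,r)).\tag{7}$$
Let $h_\ell=(1-\lambda)^\ell\tau Ge_0/\lambda$. Suppose that $X_\ell\supset D+B_{h_\ell}$ and $e_\ell\le(1-\lambda)^\ell e_0$. Then $|T_\ell-\mathrm{id}|\le\lambda h_\ell$, so (7) gives $X_{\ell+1}\supset D+B_{h_{\ell+1}}$. Hence $\delta_{\ell+1}=0$, and Lemma A.1(b) completes the induction. ∎

### A.2 Proof of Theorem 3.3

*Part (a).* Fix $x_0$ and $\mathbf n$, and let $\vartheta\in\mathcal H$ represent the functional $f\mapsto\mathbf n\cdot\nabla f(x_0)$. If $\vartheta$ were zero, translation invariance would make all $f\in\mathcal H$ constant in direction $\mathbf n$. This is impossible for a characteristic kernel.

With $\tilde\vartheta=\mathcal B^{-1}\vartheta$, we have $\langle\vartheta,g_\varphi\rangle_{\mathcal H}=\int\tilde\vartheta\varphi\,d\pi$. It suffices to show that $\tilde\vartheta$ is not constant on $D$. If it were, then $\mathcal A_\pi\tilde\vartheta=0$, and $\vartheta=\lambda\tilde\vartheta$ would be constant on $D$. This would give $\|\vartheta\|_{\mathcal H}^2=\mathbf n\cdot\nabla\vartheta(x_0)=0$, a contradiction.

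*Part (b), Step 1: a gap opens.* Put
$$\xi=\tau\,\mathbf n\cdot\nabla g_\varphi(x_0)>0,\qquad c_0=\xi/4,\qquad\theta=\lambda/(4\tau G).$$
The operator $I-\mathcal B=(1-\lambda)(I-\tau\mathcal A_\pi)$ has norm at most $1-\lambda$. So $g_N=\sum_{\ell<N}(I-\mathcal B)^\ell K(\varphi\pi)$ converges to $g_\varphi$. Fix $N\ge1$ such that
$$\tau\,\mathbf n\cdot\nabla g_N(x_0)\ge3\xi/4,\qquad(1-\lambda)^N\|\varphi\pi\|\le\theta\xi/8 .$$

Let $\zeta\to0$. The following estimates are uniform over the admissible initial states and over $\ell\le N$. We have $e_\ell=O(\zeta)$. Hence $b_\ell=O(\zeta)$ by (6), and $\delta_\ell=O(\zeta^2)$ by Lemma A.2. The measures $\mu^\ell$ stay in a fixed compact set and tend weakly to $\pi$, so $\mathcal A_{\mu^\ell}\to\mathcal A_\pi$ in operator norm. Taylor expansion and Lemma A.1(b) give
$$f_{\ell+1}=(1-\lambda)(f_\ell-\tau\mathcal A_{\mu^\ell}f_\ell)+O(\zeta^2)=(I-\mathcal B)f_\ell+o(\zeta).$$
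Writing $\Psi_\ell=T_{\ell-1}\circ\dots\circ T_0$, we obtain
$$\Psi_N(x)=x-\zeta\tau\nabla g_N(x)+o(\zeta),\qquad e_N\le\theta\xi\zeta/8+o(\zeta).$$

Put $h_0=\xi\zeta/4$. Suppose some $x\in X_0$ had $|\Psi_N(x)-x_0|<h_0$. Then $x=x_0+O(\zeta)$, and convexity of $D$ gives $\mathbf n\cdot(x-x_0)\le c_0\zeta$. Therefore
$$\mathbf n\cdot(\Psi_N(x)-x_0)\le-\xi\zeta/2+o(\zeta)<-h_0,$$
a contradiction. For small $\zeta$ we conclude that $b_N\ge h_0$ and $e_N\le\theta h_0$.

*Step 2: the gap closes slowly.* Suppose that $b_i\ge h$ and $e_i\le\theta h$ at some time $i$, with $h\le h_0$. Let $t>i$ be the first time with $b_t<h/2$, if there is one. Let $t'\in[i,t)$ be the last time with $b_{t'}\ge h$. By Lemmas A.1(b) and A.2, for every $M\ge2$,
$$e_j\le(1-\lambda)^{j-t'}\theta h+C_Mh^M\qquad(t'\le j\le t).\tag{8}$$
Summing (6) gives $h/2\le h/4+\tau GC_Mh^M(t-t')$. Thus $t-t'\ge c_Mh^{1-M}$.

Now take $M=2$ in this bound and in (8). If $h_0$ is small, we get $e_{t-1}\le\theta h/2$. Also $b_{t-1}\ge h/2$, so the argument repeats from time $t-1$ with $h/2$ in place of $h$. By induction, for each $h\in\{h_0,h_0/2,\dots\}$, we have $b_\ell\ge h/2$ whenever $N\le\ell<c_Mh^{1-M}$. Hence
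$$b_\ell\ge c\,\ell^{-1/(M-1)}\qquad(\ell\ge N).$$

*Step 3: conclusion.* Testing against the $1$-Lipschitz function $\operatorname{dist}(\cdot,X_\ell)$ gives
$$W_1(\mu^\ell,\pi)\ge\int\operatorname{dist}(y,X_\ell)\,d\pi(y)\ge c\min(b_\ell,1)^{d+1}.$$
If $\sum e_j<\infty$, the clouds stay bounded and $\mu^j\to\pi$ weakly. Then $W_1(\mu^j,\pi)\to0$, and so $b_j\to0$. By (6), every trajectory therefore satisfies
$$b_\ell\le\tau G\sum_{j\ge\ell}e_j.\tag{9}$$
Both claims follow by taking $M$ large. ∎

### A.3 Proof of Theorem 3.4

Fix $\gamma\in(0,1/2)$ and a ball $B\supset D+B_1$. For $r\le1$, let $\mathcal C_r$ be the convex set of continuous maps $\Psi:D\to\mathbb R^d$ with $\|\Psi-\mathrm{id}\|_\infty\le r$.

**Lemma A.3.** *If $r$ is small enough, then every cloud $X=\Psi(D)$ with $\Psi\in\mathcal C_r$ satisfies $\max_B|\nabla f_X|\le\delta(X)^{2-\gamma}$. Moreover, $\Psi\mapsto\delta(\Psi(D))^\gamma$ is $1$-Lipschitz on $\mathcal C_r$ in the uniform norm.*

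*Proof.* Write $\delta=\delta(X)\le r$, $u=u_X$ and $\sigma=\mu_X-\pi$. We may assume $\delta>0$. The constants below do not depend on $r$.

For multi-indices $\alpha$, let $E_\alpha(x)=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$. These functions form an orthonormal basis of $\mathcal H$, so $\sigma_\alpha=\int E_\alpha\,d\sigma$ satisfies $|\sigma_\alpha|\le\delta$. The Taylor series of $e^{|x|^2/2}$ expands the constant $1$ in the $E_\alpha$ with coefficients in $[0,1]$. Hence $u=\sum u_\alpha E_\alpha$ locally uniformly, with $|u_\alpha|\le2\delta$.

Let $m=\lceil20\log(1/\delta)/\log\log(1/\delta)\rceil$. For fixed $C$, as $\delta\to0$,
$$m^m=\delta^{-20+o(1)},\qquad C^m=\delta^{-o(1)},\qquad\sum_{|\alpha|>m}\frac{C^{|\alpha|}}{\sqrt{\alpha!}}\le\delta^9.\tag{10}$$
If $|\alpha|\le m$ and $|\beta|\le\gamma m/20$, then
$$\Big|\int x^\beta E_\alpha\,d\sigma\Big|=\sqrt{\frac{(\alpha+\beta)!}{\alpha!}}\,|\sigma_{\alpha+\beta}|\le(2m)^{\gamma m/40}\delta .$$

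Let $\chi_0$ be the square of a nonzero polynomial that vanishes on $\partial D$. Put $\chi=\chi_0^j$ with $j=\lfloor\gamma m/(20\deg\chi_0)\rfloor$. The absolute values of the coefficients of $\chi$ sum to at most $C^m$. By (5), (10) and the last display,
$$\Big|\int\chi u\,d\pi\Big|=\Big|\int\chi u\,d\sigma\Big|\le C^mm^{\gamma m/40}\delta^2 .$$

By (7), $X$ contains all points of $D$ at distance at least $r$ from $\partial D$. At those points $\chi u\ge0$. On the rest of $D$ we have $0\le\chi\le(Cr)^j$. Fix a closed cube $V$ in the interior of $D$ on which $\chi_0>0$, and let $A=\|u\|_{C^1(B)}$. For small $r$, it follows that
$$\|u\|_{L^1(V)}\le C^m\big(m^{\gamma m/40}\delta^2+r^jA\big).$$

Polynomials $Q$ of degree at most $m$ satisfy $\|Q\|_{C^1(B)}\le C^m\|Q\|_{L^1(V)}$, as one sees by expanding in Legendre polynomials on $V$. By (10), $e^{|x|^2/2}u$ is within $\delta^9$ of such a polynomial in $C^1(B)$. Therefore
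$$A\le C^m\big(m^{\gamma m/40}\delta^2+r^jA\big).$$
Since $j$ is proportional to $m$, a small $r$ makes $C^mr^j\le1/2$. Then $A\le\delta^{2-\gamma/2-o(1)}$, which is at most $\delta^{2-\gamma}$ for small $r$.

For the second claim, let $X'=\Psi'(D)$ with $\Psi'\in\mathcal C_r$ and $h=\|\Psi'-\Psi\|_\infty$. Move each point of $X$ to a nearest point of $X'$. By (4),
$$\delta(X')^2\le\delta(X)^2+2h\,\delta(X)^{2-\gamma}+h^2 .$$
Along the segment from $\Psi$ to $\Psi'$, parametrized by $[0,1]$, the function $\delta$ is Lipschitz. Applying the last inequality to nearby points of the segment gives $|(\delta^2)'|\le2h\delta^{2-\gamma}$ almost everywhere. Thus $|(\delta^\gamma)'|\le\gamma h$ almost everywhere on $\{\delta>0\}$, which proves the claim. ∎

We now prove the theorem. By Theorem 3.3, $e_\ell$ does not decay geometrically. By Lemma A.1(c), there is a first $N\ge1$ with $e_N<2\delta_N$, and $e_\ell\le(1-\lambda/2)^\ell e_0$ for $\ell<N$. Hence $\|\Psi_N-\mathrm{id}\|_\infty\le2\tau e_0/\lambda=O(\zeta)$.

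Put $\delta=\delta_N$, so that $0<\delta\le e_0=O(\zeta)$, and let $L=\lfloor\delta^{-2+3\gamma}\rfloor$. For $\ell\ge N$ we have $\delta_\ell\le e_N\le2\delta$. As long as $\Psi_\ell\in\mathcal C_r$, Lemma A.3 gives
$$\|\Psi_{\ell+1}-\Psi_\ell\|_\infty\le\tau\big((2\delta)^{2-\gamma}+a_\ell\big).$$
By Lemma A.1(a), the sum of these bounds over $L$ steps is at most
$$C\big(L\delta^{2-\gamma}+\delta\sqrt L\big)=O(\delta^{3\gamma/2}).$$
For small $\zeta$, induction shows that $\Psi_\ell$ stays in $\mathcal C_r$ up to time $N+L$. The Lipschitz bound in Lemma A.3 then gives $\delta_{N+L}=(1+o(1))\delta$.

With $\varepsilon=\delta/2$, we get $e_\ell\ge e_{N+L}>\varepsilon$ for all $\ell\le L$, and $L\ge\varepsilon^{-2+4\gamma}$. Since $\gamma$ was arbitrary, the theorem follows. ∎

### A.4 Proof of Proposition 3.5

The measure $\mu_z$ is radial by uniqueness. Write $\sigma=\mu_z-\pi$ and $\delta=\delta(z)>0$, and let $u,\kappa$ be as in (5) for the ball $\{s\le z\}$. We regard $u$ as an entire function of $s$, so that $v_z=-u'(z)$. Put
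$$P_j(s)=\frac{e^{-s}s^j}{j!},\qquad\nu_j=\frac{\Gamma(j+d/2)}{\Gamma(d/2)\,j!}\asymp(1+j)^{d/2-1},\qquad\sigma_j=\int P_j\,d\sigma .$$
Expanding $e^{x\cdot y}$ shows that the spherical average of the kernel is $\sum_jP_j(s)P_j(s')/\nu_j$. Hence
$$\delta^2=\sum_j\frac{\sigma_j^2}{\nu_j},\qquad u=\sum_ju_jP_j,\qquad u_j=\frac{\sigma_j}{\nu_j}-\kappa.\tag{11}$$

*Step 1: the sign pattern.* We use Descartes' rule: a nonzero real entire function has at most as many zeros in $(0,\infty)$, counted with multiplicity, as its Taylor coefficients have sign changes [10, Part V, Chapter 1].

By (5), $u$ is not identically zero. So $\mu_z$ lives on finitely many spheres $0<s_1<\dots<s_J\le z$, and possibly at the origin. As in [8], we represent the constant $\kappa$ by Lebesgue measure $\mathcal L$, normalized by $\int e^{-s}d\mathcal L=1$. Then $\int P_j\,d\mathcal L=\nu_j$, so $u_j$ has the sign of
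$$M_j=\int s^je^{-s}d\omega,\qquad\omega=\mu_z-\pi-\kappa\mathcal L .$$
If $\mu_z$ charges the origin, then $u_0=u(0)=0$. In that case we drop $M_0$, which amounts to replacing $\omega$ by $s\omega$ and removes that atom.

Multiplying $\omega$ by $s-y$, with $y\ge0$, replaces $M_j$ by $M_{j+1}-yM_j$. This lowers the number of sign changes by at most one. For $y>0$ this is the discrete Rolle theorem applied to $M_j/y^j$, and for $y=0$ it is a shift.

Multiplying by $\prod_i(s-s_i)^2$ removes the spheres. If $\kappa\ge0$, the remaining measure has one sign. If $\kappa<0$, monotonicity of $p$ shows that it has one sign after one more linear factor. The moments of a measure of one sign have no sign change. By Descartes' rule applied to $e^su$, the function $u$ has at most $2J$ positive zeros if $\kappa\ge0$, and at most $2J+1$ if $\kappa<0$.

Take any $y>z$ with $u(y)<0$. By (5), such a $y$ exists in $(z,S]$. If $\kappa<0$, then $u\to-\kappa>0$ at infinity, so one zero lies beyond $y$. In both cases, $u$ has at most $2J$ zeros in $(0,y)$. Their number is odd, because $u>0$ just to the right of $0$. Hence there are at most $2J-1$.

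On the other hand, each $s_i<z$ is at least a double zero. This forces $s_J=z$, this zero is simple, and there is no zero in $(z,y)$. Thus $w_z>0$ and $v_z>0$. Since $y$ was arbitrary, there is $z'\in(z,S]$ such that
$$u\le0\text{ on }[z,z'],\qquad u\ge0\text{ on the rest of }[0,S],\qquad u(z')=0\text{ if }z'<S.\tag{12}$$

*Step 2: the upper bound.* Let $z$ be close to $S$, so that $\delta$ is small, and put $m=\lceil\log(1/\delta)\rceil$. Exponents written $O(1)$ depend only on $d$. We have
$$|\sigma_j|\le\min\big(\delta\sqrt{\nu_j},\,2S^j/j!\big),\qquad|u_j|\le C(1+j)\delta .$$
Since $m!$ grows faster than any power of $1/\delta$, it follows that
$$\sum_{j>m}(1+j)^3|\sigma_j|\le\delta^3,\qquad\sum_j(1+j)^3|\sigma_j|\le\delta m^{O(1)}.$$

Let $\chi=(z-s)(z'-s)$. By (12), $\chi u\ge0$ on $[0,S]$. Since $sP_j=(j+1)P_{j+1}$, the coefficients of $\chi u$ in the $P_j$ are at most $C(1+j)^3\delta$ in absolute value. By (5),
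$$\int|\chi u|\,d\pi=-\int\chi u\,d\sigma\le\delta^2m^{O(1)}.\tag{13}$$

The polynomial $Q=\sum_{j\le m}u_js^j/j!$ is within $\delta^3$ of $e^su$ in $C^1[0,S]$. Let $A=\max_{[0,S]}|Q|$. Markov's inequality for polynomials states that
$$\max_{[0,S]}|Q^{(j)}|\le(2m^2/S)^jA.\tag{14}$$
So $|Q|\ge A/2$ on a subinterval of length $S/(4m^2)$. On at least a quarter of that subinterval, the distance to each of $0,z,z'$ is at least $S/(32m^2)$. The density of $s$ under $\pi$ is at least $cs^{d/2-1}$ on $(0,S]$. Therefore $\int|\chi Q|\,d\pi\ge Am^{-O(1)}$.

Now (13) gives $A\le\delta^2m^{O(1)}$, and (14) gives $v_z\le\delta^2m^{O(1)}$. This is the upper bound in (3).

*Step 3: dividing by a zero.* We claim that every zero $y\in(0,S]$ of $u$ satisfies
$$\Big|\int\phi_y\,d\sigma\Big|\le C\delta^2,\qquad\text{where }\phi_y(s)=\frac{u(s)}{y-s}.\tag{15}$$

We first bound $\kappa$. For $j\le m'=m^{1-1/d}$, (14) gives $|u_j|=|Q^{(j)}(0)|\le e^{o(m)}\delta^2\le\delta^{3/2}$. By (11),
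$$\kappa^2\sum_{j\le m'}\nu_j\le2\delta^2+2\delta^3\sum_{j\le m'}\nu_j\le3\delta^2 .$$
Since $\sum_{j\le m'}\nu_j\asymp m^{(d-1)/2}$, we get $|\kappa|\le C\delta m^{-(d-1)/4}$.

Dividing the power series of $e^su(s)-e^yu(y)$ by $y-s$ gives $\phi_y=\sum_j\phi_{y,j}P_j$, where
$$\phi_{y,j}=-\sum_{i\ge0}\frac{j!\,y^i}{(j+1+i)!}\,u_{j+1+i}.$$
In particular,
$$|\phi_{y,j}|\le\frac1{j+1}\sum_{i\ge0}\frac{S^i}{i!}\Big(\frac{|\sigma_{j+1+i}|}{\nu_{j+1+i}}+|\kappa|\Big).$$
We multiply by $|\sigma_j|$ and sum over $j$. Since $\nu_j/\nu_{j+1+i}\le C(1+i)$, Cauchy–Schwarz and (11) give
$$\sum_j\frac{|\sigma_j\sigma_{j+1+i}|}{\nu_{j+1+i}}\le C(1+i)\delta^2 .$$
For the terms containing $\kappa$, we use
$$\sum_j\frac{|\sigma_j|}{j+1}\le\delta\Big(\sum_{j\le m}\frac{\nu_j}{(j+1)^2}\Big)^{1/2}+\delta^3\le C\delta m^{(d-1)/4}.$$
Together with the bound on $\kappa$, these estimates prove (15).

*Step 4: the lower bound.* We isolate the boundary sphere with a test function, as one does for the endpoint weight in Gauss–Radau quadrature. If $z'=S$, let $\phi=\phi_z$. Otherwise let
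$$\phi=\phi_z-\phi_{z'}=\frac{(z'-z)\,u}{(z-s)(z'-s)} .$$
In both cases, (12) gives $\phi\ge0$ and $-u\le(S-z)\phi$ on $[0,S]$. On the support of $\mu_z$, the function $\phi$ vanishes except at $s=z$, where it equals $v_z$. By (5) and (15),
$$\delta^2=-\int u\,d\pi\le(S-z)\int\phi\,d\pi\le(S-z)(w_zv_z+C\delta^2).$$
For $S-z\le1/(2C)$, this is the lower bound in (3). ∎

### A.5 Proofs of Theorem 3.6 and Corollary 3.7

*Step 1: the cloud is a ball that does not collapse.* The iterates are radial by uniqueness of the projection. The eigenvalues of $\nabla^2\psi$ lie in $[-1,1/2]$, so $\tau\|\nabla^2f_\ell\|_{\rm op}\le3/4$. Thus $T_\ell$ acts on the radius by a function with derivative at least $1/4$. It follows that $X_\ell=B_{R_\ell}$ with $R_{\ell+1}\ge R_\ell/4$.

The Hessian of the radial function $\psi-K\pi$ at the origin is a multiple of the identity. Its trace is
$$-d-\int(|y|^2-d)e^{-|y|^2/2}d\pi(y)<0 .$$
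Since $\|f_\ell-(\psi-K\pi)\|_{\mathcal H}\le R_\ell$, the function $f_\ell$ is concave on $X_\ell$ whenever $R_\ell$ is below a fixed threshold. In that case $R_{\ell+1}\ge R_\ell$. Hence $z_\ell=R_\ell^2/2$ is bounded below by some $z_->0$.

*Step 2: the upper bound.* For $\mu\in\mathcal P(D)$, let $\mathcal J(\mu)=\int x\cdot\nabla K(\mu-\pi)\,d\mu$. The identity
$$x\cdot\nabla_xk(x,y)=-(\Delta_y+y\cdot\nabla_y+d)\,k(x,y)$$
shows that $x\cdot\nabla K(\mu-\pi)$ is bounded in $\mathcal H$, uniformly in $\mu$. Therefore $|\mathcal J(\mu)-\mathcal J(\mu')|\le C\|\mu-\mu'\|$.

By (5), $\mathcal J(\mu_z)=-2zw_zv_z$. This is continuous in $z$, because the projection $\mu_z$ is. Proposition 3.5 and compactness of $[z_-,z_*]$ then give $|\mathcal J(\mu_z)|\ge c\,\delta(z)^2$ for all $z\in[z_-,S)$.

If $z_\ell<S$, then $|\mathcal J(\mu^\ell)|\le\rho\sqrt{I_\ell}$, so $\delta_\ell^2\le C(\sqrt{I_\ell}+a_\ell)$. If $z_\ell\ge S$, this holds because $\delta_\ell=0$. Now $F_\ell\le\delta_\ell^2+a_\ell^2$ and $a_\ell\le2$, so Lemma A.1(a) yields
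$$F_{\ell+1}^2\le F_\ell^2\le C(I_\ell+a_\ell^2)\le C(F_{\ell-1}-F_{\ell+1}).$$
Suppose $F_{\ell+1}>0$. If $F_{\ell+1}\ge F_{\ell-1}/2$, this gives $1/F_{\ell+1}-1/F_{\ell-1}\ge1/(2C)$. Otherwise, the same difference is at least $1/F_0$. Hence $F_\ell\le C/\ell$ on every trajectory.

*Step 3: the fast case.* Suppose $\delta_\ell\le e_\ell/2$ for all large $\ell$. If $\lambda=1$, then $e_\ell=\delta_\ell$ for $\ell\ge1$, so $e_\ell=0$ eventually. If $\lambda<1$, Lemma A.1(c) and (9) give $b_\ell=O((1-\lambda/2)^\ell)$. By Lemma A.2, $\delta_\ell$ then decays faster than any geometric sequence. Lemma A.1(b) now gives case (i).

*Step 4: the slow case.* Otherwise, $e_N<2\delta_N$ for arbitrarily large $N$. By Step 2, $e_N$ is then positive and as small as we wish.

We first bound the variation of $\delta(z)$. Dilating $\mu_z$ by the factor $\sqrt{1+t/z}$ gives a competitor for $z+t$, for $t$ of either sign. Hence $\delta(z)$ is locally Lipschitz, and (4) gives
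$$\tfrac12\delta(z+t)^2\le\tfrac12\delta(z)^2-tw_zv_z+O(t^2).$$
So $(\delta^2/2)'=-w_zv_z$ almost everywhere. By (3), the function $\Lambda(z)=\log(1/\delta(z))$ satisfies
$$0\le\Lambda'\le\Lambda^{q_0}\qquad\text{almost everywhere on }[z_*,S).\tag{16}$$

Suppose now that $0<e_N\le2\delta_N$ and that $e_N$ is small. Put
$$\delta=\delta_N,\qquad m=\log(1/\delta),\qquad L=\lfloor\delta^{-2}m^{-2q_0-3}\rfloor,\qquad Z=\{z:|z-z_N|\le m^{-q_0-1}\}.$$
By (16), $\Lambda$ changes by $O(1/m)$ on $Z\cap[z_*,S)$. Since $\Lambda(z_*)$ is fixed and $\Lambda\to\infty$ at $S$, we have $Z\subset(z_*,S)$. Moreover, $0.9\delta\le\delta(z)\le1.1\delta$ on $Z$.

As long as $z_\ell\in Z$, (3) gives
$$|z_{\ell+1}-z_\ell|\le C(v_{z_\ell}+a_\ell)\le C(\delta^2m^{q_0}+a_\ell).$$
By Lemma A.1(a), the sum of these bounds over $L$ steps is at most
$$C\big(L\delta^2m^{q_0}+\delta\sqrt L\big)\le Cm^{-q_0-3/2}<m^{-q_0-1}.$$
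By induction, $z_\ell\in Z$ and $\delta_\ell\ge0.9\delta$ for $N\le\ell\le N+L$. Lemma A.1(b) also gives
$$e_{N+L}\le2(1-\lambda)^L\delta+1.1\delta\le1.8\delta\le2\delta_{N+L}.$$

The argument can therefore be restarted at time $N+L$, and it divides all later times into consecutive blocks. Let $\ell$ lie in any block after the first, and let $\delta,L$ be the parameters of the preceding block. Then $e_\ell\ge0.81\delta$ and $\ell\ge L\ge1/\delta$. By the definition of $L$,
$$\delta^2\ge\frac1{2\ell(\log\ell)^{2q_0+3}} .$$
This is the lower bound in case (ii), and Theorem 3.6 is proved. ∎

**Proof of Corollary 3.7.** Repeat the proof of Theorem 3.3(a), with $\vartheta$ representing the average of the outer normal derivative over $\partial B_\rho$. This $\vartheta$ is radial, and it is nonzero because $\langle\vartheta,\psi\rangle_{\mathcal H}\ne0$. The operator $\mathcal B$ commutes with orthogonal transformations, so $\tilde\vartheta=\mathcal B^{-1}\vartheta$ is radial. As before, it is not constant on $D$.

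For $\varphi=\tilde\vartheta-\int\tilde\vartheta\,d\pi$, we get $\langle\vartheta,g_\varphi\rangle_{\mathcal H}=\operatorname{Var}_\pi\tilde\vartheta>0$. So $\varphi$ is uncovering, and Theorem 3.3(b) excludes case (i). Letting $n\to\infty$ in (1), Proposition 3.1 and bounded convergence give $r_\ell\ge F_\ell$. ∎
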